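# False Alarms among Weak Deadlock Sets: A Dichotomy for Network Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items follow given routes, without reversing, in a network whose vertices have finite buffers. A state is *safe* if all items can be delivered. Oriolo and Russo Russo introduced weak deadlock sets and proved that, on a tree, a state containing one is never safe. On other networks such a set may be a *false alarm*. We ask on which layouts false alarms can be recognized efficiently, where a layout is the family of all subdivisions of a fixed connected graph.

We show that the problem is polynomial on trees and rings, and NP-complete on every other layout, even with unit buffers and simple routes. In particular, deciding safety with unit buffers is NP-complete on a path plus one edge. The same dichotomy holds for the safety of *wise* states, in which all unit buffers are empty. There, hardness needs only one buffer of size 1, all others having size 2, but it uses routes that go around a cycle many times. For wise states with simple routes we prove NP-completeness on general networks. We also show that a network has no false alarms at all exactly when no unit buffer lies on a cycle.

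## 1 Introduction

A train on a railway, like a packet in a store-and-forward network, keeps its slot while it waits for the next one. Several of them may therefore block each other forever. The *Deadlock Safety Problem* (DSP) of Arbib, Italiano and Panconesi [3] asks whether this can still be avoided, given the buffer size $b(v)$ of each vertex and the position and route of each item. The difficulty comes from buffers of size 1: the problem is polynomial when $b\ge2$ [4] and NP-complete when $b=1$ [2, 3].

Oriolo and Russo Russo [12] proposed to look *through* empty unit buffers, so that an item is regarded as waiting for the first vertex beyond them. A set of full vertices whose items wait, in this sense, only for vertices of the set is a *weak deadlock set*, and a graph search finds one if it exists. On a tree such a set proves that the state is bound to deadlock, and for wise states the test is exact. They also give a ring on which a weak deadlock set dissolves, because one item can step onto a unit buffer and wait there.

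A dispatcher who runs this test on a network with a loop thus needs to know whether to believe it. On which track layouts can this be decided efficiently?

**Our contribution.** We fix a connected graph $H$ and consider the networks obtained by subdividing its edges. We study three problems on them:

- **(A)** deciding whether a given weak deadlock set is a false alarm;
- **(B)** DSP with $b=1$;
- **(C)** DSP for wise states.

All three are polynomial if $H$ is a tree or a cycle, and all three are NP-complete otherwise (Theorem 5). The hardness of (A) and (B) holds with unit buffers and simple routes. The hardness of (C) holds with one buffer of size 1 and all others of size 2, for routes that never reverse but are not simple.

The main work is on the *tadpole*, a cycle with one pendant path, which we call its tail. Deleting one edge of the cycle, or deleting the tail, makes all three problems easy. The tadpole is series-parallel, so the result for (B) strengthens that of [3] on series-parallel graphs to a single cycle and a single junction.

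Section 2 reviews earlier work. Sections 3 and 4 contain the positive results, including a description of all networks without false alarms. Sections 5 and 6 contain the reductions, and Section 7 assembles the dichotomy. Section 8 lists what remains open.

### 1.1 Definitions

A *network* $(G,b)$ consists of a simple undirected graph $G(V,E)$ and integer buffer sizes $b(v)\ge1$. A vertex is a *unit vertex* if $b(v)=1$ and a *station* otherwise.

A *route* is a walk $v_0,\dots,v_k$, with $k\ge1$, that never reverses: $v_{i-1}\ne v_{i+1}$ for $0<i<k$. It is *simple* if its vertices are distinct. On a tree every route is simple. The paper [12] works with simple routes and treats non-simple ones in a remark. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (Safe State).** A *state* is a finite collection of items, each with a route and sitting at its first vertex, with at most $b(v)$ items at each $v$. A vertex is *full* if it holds $b(v)$ items and *free* otherwise. The *follower* of an item with route $v_0,\dots,v_k$ is $v_1$. If $v_1$ is free, the item may *move* there, and $v_0$ is deleted from its route. If $k=1$, this move *delivers* the item, which disappears. A state is *safe* if some sequence of moves delivers all items, and *bound to deadlock* otherwise.

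Items and routes are listed explicitly in the input. A sequence of moves therefore has polynomial length, and all our problems are in NP.

**Definition 2 (Wise Path and Wise State).** The *wise path* of an item with route $v_0,\dots,v_k$ is $v_0,\dots,v_j$, where $j\ge1$ is the least index such that $j=k$ or $v_j$ is not an empty unit vertex. The vertex $v_j$ is its *wise follower*. A state is *wise* if all unit vertices are empty.

**Definition 3 (Deadlock Sets).** A non-empty set $Q$ of full vertices is a *strong deadlock set* if it contains the follower of every item in $Q$. It is a *weak deadlock set* if it contains the wise follower of every item in $Q$.

The *wise follower network* has, for each item, an arc from its position to its wise follower. The vertices that reach no free vertex in this network form a weak deadlock set, if there are any, and they include every weak deadlock set [12, Lemma 3].

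We often use *monotonicity*: deleting items from a safe state leaves a safe state. Note also that deleting the items outside a weak deadlock set $Q$ does not change the wise paths of the items in $Q$.

**Definition 4 (False Alarm).** A weak deadlock set $Q$ is a *false alarm* if the state consisting only of the items in $Q$ is safe. Otherwise $Q$ is *fatal*.

By monotonicity, a state with a fatal set is bound to deadlock. Strong deadlock sets are fatal, since their items never move.

### 1.2 Examples

**Example.** Take a triangle with a unit vertex $z$ and stations $A,B$ of size 2. Two items have route $(A,z,B)$ and two have route $(B,A)$. The weak deadlock set $\{A,B\}$ is a false alarm: once an item steps onto $z$, both items at $B$ can be delivered, and then the others. If the items at $B$ have route $(B,z,A)$ instead, the wise followers are the same but the set is fatal.

**Example.** Take a triangle $J,x,y$ with tail $J,t_1,t_2$ and $b=1$. Three items have routes $(x,J,y)$, $(t_1,J,y,x)$ and $(t_2,t_1,J,y,x)$. If a fourth has route $(y,x,J,t_1)$, the four occupied vertices form a false alarm. If its route is $(y,x,J,t_1,t_2)$, they form a fatal set. Indeed, both tail items must then pass $J$ before it does, and there is room for only one of them behind it. The wise paths are the same in the two cases.

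## 2 Related literature

**Complexity results.** NP-completeness of DSP goes back to Araki et al. [2]. Arbib et al. [3] prove it for $b=1$ on grids, bipartite graphs and series-parallel graphs, and for $b\le3$ on trees. They solve the case $b=1$ on trees. Further hardness results for resource allocation and vehicle systems appear in [9, 14].

The sharpest results we know for unit buffers are those of Abrahamsen et al. [1], for the equivalent problem in which no destination lies on another route. It is polynomial when each vertex lies on at most two routes, NP-hard for three, and NP-hard on grids for four. These results restrict the traffic, whereas we restrict the layout. We know of no earlier hardness result for $b=1$ on a fixed layout.

**Exact tests.** For $b\ge2$, strong deadlock sets are the only obstruction [4]; a linear-time version for railways is in [7]. The closest work to ours is [12]. It shows that weak deadlock sets are fatal on trees, and that a wise state without weak deadlock sets is safe on any network. It leaves open what a weak deadlock set means beyond trees, and gives no hardness result for wise states.

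**Variants.** Deadlocks between two long trains can be detected in polynomial time [6]. Recent work on tokens that move only once, and stay at their targets, is presented in [5].

**Ideas used in the reductions.** Encoding choices by the way sequences are merged is an old device [10]. The resting pattern of the idlers in Section 6 follows McNaughton's wrap-around rule [11].

## 3 The case with no unit vertex on a cycle

We need the next result for non-simple routes too, so we include its proof. The argument is that of [4, 12].

**Lemma 1 [12, Theorem 3].** *A wise state without weak deadlock sets is safe.*

*Proof.* To *advance* an item is to move it along its whole wise path. This is possible when its wise follower is free. It yields a wise state and leaves the other wise paths unchanged. By induction, it suffices to find an advance after which every vertex still reaches a free vertex in the wise follower network.

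Some item $x$ has a free wise follower $v$. Advancing an item with wise follower $v$ deletes one arc, whose tail is then free, and only $v$ can become full. So we need only ensure that $v$ reaches a free vertex afterwards.

This is clear unless $v$ is a station with exactly one free slot. In that case $v$ holds an item, and we can take a shortest walk with at least one arc from $v$ to a free vertex $f$. If $f\ne v$, advance $x$; the walk survives. If $f=v$, advance the item that defines the last arc of the walk; the tail of that arc is then free and reachable from $v$. ∎

The *trace* of a weak deadlock set $Q$ is the subgraph of $G$ formed by the wise paths of its items. The following lemma adapts the proof of [12, Theorem 2].

**Lemma 2.** *If every cycle of the trace of $Q$ has all its vertices in $Q$, then $Q$ is fatal.*

*Proof.* Take a counterexample of least total route length. All its items lie in $Q$, and the state is safe. Let the first move of a sequence delivering all items take an item $x$ from $u$ to $v$.

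Since $v$ is free, $v\notin Q$. Hence $v$ is an empty unit vertex in the interior of the wise path of $x$, and $uv$ is a bridge of the trace. Let $X$ be the vertex set of the component containing $v$ when this bridge is deleted from the trace. Put $Q'=(Q\cap X)\cup\{v\}$.

After the move, all vertices of $Q'$ are full. The wise path of an item in $Q\cap X$ now ends at $v$ if it met $v$ before. Otherwise it is unchanged and ends in $Q\cap X$. The new wise path of $x$ is the rest of the old one, cut short if it returns to $v$. Since $x$ does not reverse, this path stays in $X$ and ends in $Q'$.

Thus $Q'$ is a weak deadlock set of the new state, which is safe. Its trace lies inside $X$ and inside the old trace, so it satisfies the hypothesis. This contradicts minimality. ∎

**Theorem 1.** *No state of $(G,b)$ has a false alarm if and only if no unit vertex lies on a cycle of $G$. On such a network, a wise state is safe if and only if it has no weak deadlock set.*

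*Proof.* The vertices of a trace outside $Q$ are unit vertices. So Lemma 2 gives the "if" part, and with Lemma 1 the last statement.

Conversely, let $z,c_1,\dots,c_m$ be a cycle with $b(z)=1$. Fill each $c_i$, $i<m$, with items of route $(c_i,c_{i+1})$, and fill $c_m$ with items of route $(c_m,z,c_1)$. Then $\{c_1,\dots,c_m\}$ is a weak deadlock set. After one item moves to $z$, we can deliver the items at $c_{m-1},\dots,c_1$ in this order, and then the rest. ∎

Theorem 1 contains both the characterization for $b\ge2$ in [4] and the one for wise states on trees in [12].

## 4 Rings

On a ring, each item travels either clockwise or counterclockwise.

**Theorem 2.** *Let $G$ be a cycle, with arbitrary $b$, and let $Q$ be a weak deadlock set of a state. The following are equivalent:*

1. *the state is safe;*
2. *$Q$ is a false alarm;*
3. *$Q\neq V$ and, for one of the two directions, every vertex of $Q$ holds an item travelling in that direction.*

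*Proof.* Monotonicity gives $1\Rightarrow2$.

Suppose that 3 fails. If $Q=V$, then $Q$ is a strong deadlock set. Otherwise some $u\in Q$ holds only clockwise items and some $w\in Q$ holds only counterclockwise items. Let $P$ be the clockwise path from $u$ to $w$. The vertices of $Q$ on $P$ form a weak deadlock set whose trace lies in $P$. This set is fatal by Lemma 2, and hence so is $Q$.

Now suppose that 3 holds for the clockwise direction. The clockwise wise paths join consecutive vertices of $Q$, so all other vertices are empty unit vertices. Hence there is a free slot, and every vertex has a slot not used by a counterclockwise item.

Keep the counterclockwise items still. While clockwise items remain, start at a free vertex $f$ and walk counterclockwise to the first vertex holding a clockwise item, taking $f$ last. That item can move, because its follower is either $f$ or a vertex with no clockwise item. Moves never decrease the number of free slots, so all clockwise items get delivered. Every vertex is then free, and the same argument delivers the other items. ∎

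## 5 Unit buffers on a tadpole

**Theorem 3.** *DSP is NP-complete on tadpoles with $b=1$ and simple routes, even when the occupied vertices form a weak deadlock set.*

Two queues merge at the junction, and the order of merging encodes a truth assignment. Items bound for the tail then force more and more of its contents onto the cycle. There is room only if, for each clause, some item has been delivered in time.

*Proof.* Take a CNF formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$.

**Formula items.** For each literal, form a *block*: a *marker*, followed by one *witness* for each clause containing the literal. Markers have *level* 0, and witnesses for $C_k$ have level $k$.

Let $S^+$ be the concatenation of the blocks of $x_1,\dots,x_n$, and $S^-$ that of the blocks of $\bar x_1,\dots,\bar x_n$. Put $\alpha=|S^+|$, $\beta=|S^-|$ and $L=\alpha+\beta$. Let $n_k$ be the number of these $L$ *formula items* of level at most $k$.

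Let $y$ be a witness of level $k$ in the block of $x_i$ or of $\bar x_i$. Let $\rho(y)$ count the formula items of level at most $k$ that either precede $y$ in its block or lie in a block of one of $x_1,\bar x_1,\dots,x_{i-1},\bar x_{i-1}$. Put
$$d(y)=kL+\rho(y)+1 .$$
For every item $y$ of level 0, put $d(y)=L$. Thus an item of level $k$ always has $kL<d(y)\le(k+1)L$.

**The instance.** For $k\in[m]$, let
$$N=(m+1)L,\qquad p_k=N+1-kL-n_k,\qquad D_k=\beta+p_k .$$
Then $1=p_m<p_{m-1}<\dots<p_1$. The cycle is $J,r_N,r_{N-1},\dots,r_1,J$, and it is travelled in this direction only. The tail is $J,t_1,\dots,t_{D_1}$. We place the items as follows.

- The sequence $S^+$ occupies $r_1,\dots,r_\alpha$.
- The next $mL$ vertices $r_{\alpha+1},\dots,r_{\alpha+mL}$ hold *keys*, in groups of $L$. Group $m$ comes first and group 1 last.
- The sequence $S^-$ occupies $t_1,\dots,t_\beta$.
- The remaining $p_1$ tail vertices hold *fillers*, of level 0.

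A key of group $k$ travels to $J$ and then to $t_{D_k}$. Every other item $y$ travels to $J$ and then along $r_N,r_{N-1},\dots$ to $r_{d(y)}$. These routes are simple because $d(y)\ge L>\alpha$.

The markers at $r_1$ and $t_1$ have wise follower $r_{\alpha+mL}$, and every other item has an occupied follower. So the occupied vertices form a weak deadlock set.

Let $R=\{r_1,\dots,r_N\}$. An item *enters* when it moves from $J$ to $r_N$. The items in $R$ form a queue without overtaking. To *compress* is to make moves inside $R$ for as long as possible; the remaining items then occupy an initial segment $r_1,\dots,r_h$. We use two facts about an item $y$ that has entered.

- **(F1)** When $y$ is delivered, at most $d(y)-1$ items are ahead of it in $R$.
- **(F2)** If $y$ is still present after a compression, at least $d(y)$ items are ahead of it in $R$.

**A satisfiable formula gives a safe state.** To let an item enter, we bring it to $J$, compress, and move it to $r_N$. This works whenever $R$ holds at most $N-1$ other items.

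First, for $i=1,\dots,n$, let the block of the true literal of $x_i$ enter, followed by the block of the false literal. There is room, since keys and formula items number $N$ in total.

Then run phases $k=m,\dots,1$. At the start of phase $k$, the queue consists of $kL$ keys followed by items that have entered. Exactly $p_{k+1}$ fillers have entered, where $p_{m+1}=0$. Compress.

A witness of level greater than $k$ has fewer than $(k+1)L$ items ahead of it, so it is gone by (F2). Now let $y$ be the witness for $C_k$ of a true literal. If $y$ were still present, it would have at most $kL+\rho(y)=d(y)-1$ items ahead of it. So $y$ is gone too.

Thus at most $n_k-1$ formula items remain. Since $kL+(n_k-1)+p_k=N$, we can let fillers enter until $p_k$ have done so. Now $t_1,\dots,t_{D_k}$ are empty, and we deliver the keys of group $k$ one at a time.

After phase 1 the tail is empty and no keys remain. A final compression delivers everything.

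**A safe state gives a satisfying assignment.** Fix a sequence of moves delivering all items. Declare a literal true if its marker enters before the marker of the opposite literal.

Fix $k$, and let $\tau$ be the moment just before the first key of group $k$ moves to $J$. At $\tau$, the vertex $J$ is empty and $R$ contains $kL$ keys. All of $S^+$ has entered, since it was ahead of the keys. All items that started on $t_1,\dots,t_{D_k}$ have also entered, for otherwise one of them and the key would face each other on the tail and block each other forever. So all formula items, and at least $p_k$ fillers, entered before $\tau$.

Each of them has the $kL$ keys ahead of it until $\tau$. By (F1), no item of level less than $k$ is delivered before $\tau$. Since $kL+n_k+p_k=N+1>|R|$, some witness of level $k$ is delivered before $\tau$. Among these witnesses, let $y$ be the first to enter.

When $y$ is delivered, it has ahead of it the $kL$ keys and every item of level at most $k$ that entered before it. By (F1), there are at most $\rho(y)$ items of the latter kind.

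Let $y$ belong to the block of the literal $\lambda$, and suppose that the marker of $\bar\lambda$ entered before $y$. Each of $S^+$ and $S^-$ enters in its own order. So that marker, and all the items counted by $\rho(y)$, entered before $y$. This gives $\rho(y)+1$ items, a contradiction.

Hence the marker of $\lambda$ enters before $y$, which enters before the marker of $\bar\lambda$. So $\lambda$ is true and satisfies $C_k$. ∎

## 6 Wise states

A state with $b=1$ and at least one item is not wise, so Theorem 3 says nothing about problem (C). We need a different construction.

**Theorem 4.** *DSP is NP-complete for wise states on tadpoles in which one buffer has size 1 and all others have size 2. The routes never reverse, but are not required to be simple.*

We reduce from 3-Partition, which is strongly NP-complete [8]. We are given positive integers $a_1,\dots,a_{3q}$ in unary, with $q\geq2$ and sum $qB$. The question is whether they can be split into $q$ sets of sum $B$.

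A tail with buffers of size 2 will let us reorder its contents only within consecutive pairs. Our first step is therefore a scheduling instance in which such choices suffice.

Put $M=qB+1$, $n=3q^2$ and $C=(n+1)M+B$. There are $q$ *opening jobs*, of sizes $M,M,2M,\dots,(q-1)M$. For each $g\in[n]$ there is also a *pair* of jobs:

- a *short* job, of size $M+a_{g/q}$ if $q$ divides $g$ and of size $M$ otherwise;
- a *long* job, of size $M\min\{q-1,\,n+1-g\}$.

**Lemma 3.** *The jobs have total size $qC$. Moreover:*

1. *If they can be split into $q$ sets of size at most $C$, the 3-Partition instance is solvable.*
2. *If it is solvable, the jobs can be run without preemption on $q$ machines, all busy exactly during $[0,C]$. In this schedule, machine $i$ starts with opening job $i$, and both jobs of pair $g$ start during $[gM,gM+B]$.*

*Proof.* Ignore the terms $a_j$ for now, and start the opening jobs at time 0. At each time $gM$, $g\in[n]$, exactly two machines become idle. One ran the short job of pair $g-1$, or opening job 1 if $g=1$. The other ran the long job of pair $g-q+1$, or opening job $g+1$ if $g<q$. Give them the jobs of pair $g$, in either order. All machines then finish at time $(n+1)M$, which gives the total size.

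In part 1, every set has size exactly $C\equiv B\pmod M$. The terms $a_j$ in a set sum to less than $M$, so they sum to $B$.

For part 2, note that no job above lasts longer than $(q-1)M$. So any chosen machine becomes idle at some time $gM$ with $(j-1)q<g\le jq$. From then on we can give it short jobs, up to and including that of pair $jq$. Hence we can choose freely which machine receives each $a_j$, and we follow the partition. Restoring the terms $a_j$ delays each start by at most $B$ and makes every machine finish at $C$. ∎

The network will have a single free slot, which can only be used to turn the cycle like a carousel. Nothing can be delivered until one item, the timer, has completed its laps. Keeping the carousel turning that long will require a perfect packing of the jobs.

*Proof of Theorem 4.* Put
$$s=q+2C-1,\qquad \nu=s+2+2n,\qquad \ell=\nu+2,\qquad U=(2q+1)\nu+1,\qquad T=CU .$$
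The cycle is $z,v_1,\dots,v_s,z$, and we call this direction *forward*. The only unit vertex is $z$. Write $J=v_{s-1}$ and $A=v_s$. The tail is $J,t_1,\dots,t_\ell$. A *pass* is a move from $J$ to $A$.

There are two kinds of items. A *guard* goes to $J$ if it starts on the tail, and travels backward along the cycle through $v_1$ and $z$ to its destination $A$.

A *runner* goes to $J$ if it starts on the tail, and travels forward around the cycle until it has made a prescribed number of passes. On its next arrival at $J$ it is *finished*, and its route continues along the tail to $t_\ell$. The one exception is the *timer*, which starts at $v_1$, makes $T$ full turns, and has destination $v_1$. Each runner $x$ has a *size* $p(x)$:

| Runner | Size $p$ | Passes |
|---|---|---|
| the timer | $C$ | $pU$ |
| each of $2C$ *idlers* | $C-1$ | $pU+2q$ |
| opening job $i$ | that of the job | $pU+2i-1$ |
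| each job of a pair | that of the job | $pU-1$ |

There are $\nu$ runners. Their total size is $C+2C(C-1)+qC=sC$.

Each of $v_1,\dots,v_{s-2}$ holds one guard. The other $s+2$ slots of the stations on the cycle hold the timer, the idlers and the opening jobs. The timer is at $v_1$, and each of $J$ and $A$ holds at least one idler. For $g\in[n]$, the vertex $t_g$ holds pair $g$. Every later tail vertex holds two guards.

The vertex $z$ is empty and all other vertices are full. The state is wise, and the instance has polynomial size.

**A safe state gives a partition.** Fix a sequence of moves delivering all items, and consider it up to and including the first delivery. Before that delivery there is exactly one free slot. No state along the way has a strong deadlock set.

**Claim 1.** *No guard moves along an edge of the cycle, and the first item delivered is the timer.*

Consider the first move of a guard along the cycle. If it goes from $v_1$ to $z$, the free slot is now at $v_1$. Then $A$ is full of runners, and $\{z,A\}$ is a strong deadlock set.

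Otherwise the move goes from $v_{i+1}$ to $v_i$, for some $i\le s-2$. Now $v_i$ holds two guards and the free slot is at $v_{i+1}$. Then $\{A,z,v_1,\dots,v_i\}$ is a strong deadlock set. Both cases are impossible, and in particular no guard is delivered first.

Suppose that the first delivery is at $t_\ell$. Just before it, every other vertex is full. Since $\ell-1>\nu$, some $t_i$ with $i<\ell$ holds two guards. The cycle together with $t_1,\dots,t_i$ is then a strong deadlock set. Only the timer remains, which proves the claim.

By Claim 1, each move along the cycle sends the free slot one vertex backward. The slot can leave the cycle, and return to it, only at $J$. So the moves along the cycle come in *rounds*:
$$A\to z,\quad J\to A,\quad v_{s-2}\to J,\quad\dots,\quad v_1\to v_2,\quad z\to v_1 .$$
Moves along the tail can occur only between the second and third moves of a round.

In one round, a runner advances by at most one station of the cycle. The timer must advance by $sT$ stations, and it is delivered by the last move of a round. So there are at least $sT$ complete rounds.

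Let $\pi(x)$ be the number of passes made by runner $x$ in the first $sT$ rounds. Extend $\pi$ and $p$ additively to sets of runners. Each round contains one pass, so $\sum_x\pi(x)=sT=U\sum_xp(x)$. Also $\pi(x)\le Up(x)+2q$ for each $x$. Applying this bound to the runners outside a set $S$ gives
$$\pi(S)\ge Up(S)-2q\nu. \tag{1}$$
In particular, every runner makes a pass.

Let $I(x)$ be the interval of rounds from the first to the last of these passes of $x$. Consecutive passes of $x$ are at least $s$ rounds apart, so $|I(x)|\ge s(\pi(x)-1)$.

At the start of each round in $I(x)$, the runner $x$ is on the cycle. At that moment $z$ is empty and the $s-2$ guards of the cycle are in place, so the cycle holds at most $s+2$ runners. Hence each round lies in at most $s+2$ intervals. We can therefore split the runners into at most $s+2$ classes, each with pairwise disjoint intervals.

For a class $S$ we get $\sum_{x\in S}s(\pi(x)-1)\le sT$, and so $\pi(S)\le T+\nu$. By (1),
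$$Up(S)\le CU+(2q+1)\nu<(C+1)U ,$$
that is, $p(S)\le C$.

Every size is at least 2, so the timer and each idler are alone in their classes. The jobs therefore occupy at most $s+2-(2C+1)=q$ classes. Lemma 3 gives the partition.

**A partition gives a safe state.** Take the schedule of Lemma 3. We perform $sT$ rounds. Some of them contain an *exchange* between their second and third moves, when $J$ holds a free slot and a finished runner.

The $e$-th exchange first moves outbound items, meaning items on their way to $J$:
$$t_1\to J,\quad t_2\to t_1,\quad\dots,\quad t_e\to t_{e-1}.$$
It then moves finished runners:
$$t_{e-1}\to t_e,\quad\dots,\quad t_1\to t_2,\quad J\to t_1.$$

By induction, after $e$ exchanges each of $t_1,\dots,t_e$ holds one finished runner and one outbound item, and the rest of the tail is untouched. We will make $2n<\ell$ exchanges. They bring the jobs to $J$ pair by pair. The order within pair $g$ is ours to choose, and we fix it during the $g$-th exchange.

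Think of $s$ *seats*, one at each station of the cycle. Each carries a runner and advances by one station per round. The second runner at $J$, and the second runner at $A$, is the *reserve* of that station. Before a round we may *swap* a reserve with the runner of the seat at its station. This only changes which of the two moves next.

Group the rounds into *laps* of $s$ rounds, so that each seat leaves each station once per lap. Group the laps into *periods* $0,\dots,C-1$, each with laps numbered $1,\dots,U$. Name the idlers $w_0,\dots,w_{C-1}$ and $w'_0,\dots,w'_{C-1}$, where $w_0$ and $w'_0$ are the initial reserves of $J$ and $A$. The seat of opening job $i$ represents machine $i$. We follow two rules.

- In lap 1 of period $h\ge1$, swap $w_h$ with $w_{h-1}$ when the seat of $w_h$ is at $J$. Likewise, swap $w'_h$ with $w'_{h-1}$ when the seat of $w'_h$ is at $A$.
- Suppose that machine $i$ starts a job at time $h\ge1$. In lap $2i$ of period $h$, when its seat is at $J$, swap its finished runner with the reserve $w_h$. In the same round make an exchange, which brings in the new job as the reserve. In lap $2i+1$, swap the new job with $w_h$ when the seat is again at $J$.

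Within a period, these operations at $J$ use disjoint laps for different machines, and they all fit because $U\ge2q+1$. Since $B<M$, the jobs are requested pair by pair, as the tail requires.

We check that the runners finish when the second rule expects them to. Number the laps consecutively from the start. Opening job $i$, of size $p$, makes its passes in laps $1,\dots,pU+2i-1$. A job of size $p$ started by machine $i$ at time $h\geq1$ makes its $pU-1$ passes in laps
$$hU+2i+1,\ \dots,\ (h+p)U+2i-1 .$$
So each job is finished exactly when its seat is at $J$ in lap $2i$ of the period indexed by its completion time. The last job of a machine does not finish within our $C$ periods.

Any runner makes at most one pass per lap. During period $h$, the idler $w_h$ makes at most $q$ passes and $w'_h$ makes at most one. So an idler makes at most $(C-1)U+q$ passes, and never finishes. All rounds are therefore feasible, and the last move of round $sT$ delivers the timer.

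The resulting state is wise, and $v_1$ is free. Every vertex reaches $v_1$ in the wise follower network:

- the tail vertices reach $J$ through their outbound items;
- $J$ reaches $A$ through its reserve, and $A$ reaches $v_1$;
- $v_2,\dots,v_{s-2}$ reach $v_1$ through their guards.

By Lemma 1 the state is safe. ∎

If the layout is not fixed, guards also give hardness with simple routes.

**Proposition 1.** *DSP is NP-complete for wise states with simple routes, on general networks in which one buffer has size 1 and all others have size 2.*

*Proof.* Hamiltonian Cycle is NP-complete on digraphs of out-degree at most 2 [13]. Hence so is deciding whether such a digraph has a trail of $K$ arcs from a given node $a$. To see this, redirect the arcs entering $a$ to a new node, replace each of the resulting $h$ nodes by an arc, and take $K=2h-1$.

Given such a digraph, without loops, add an isolated node $o$ and a disjoint path $p_0,\dots,p_{K+1}$. The network consists of a path $A,z,Y,W$, where $z$ is the unit vertex, and of a station $S_u$ for each node $u$, adjacent to $A$, $Y$ and $W$. The items are as follows.

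- Each arc $(u,u')$ gives an item with route $(S_u,A,z,Y,S_{u'},W)$. The exception is the arc $(p_K,p_{K+1})$, whose item has route $(S_{p_K},A)$.
- The remaining slots of each $S_u$ hold items with route $(S_u,W)$.
- $A$ holds items with routes $(A,z,Y,S_a,W)$ and $(A,z,Y,S_o,W)$.
- $Y$ holds an item with route $(Y,S_{p_0},W)$ and a guard with route $(Y,z,A)$.
- $W$ holds two guards with route $(W,Y,z,A)$.

Consider a sequence of moves delivering all items. Until the first delivery there is one free slot, and the first move of a guard would create the strong deadlock set $\{z,A\}$ or $\{A,z,Y\}$. So $W$ stays full, and the exceptional item is delivered first. Until then the moves come in rounds
$$A\to z,\quad S_u\to A,\quad Y\to S_u,\quad z\to Y,$$
where $S_u$ is the follower of the non-guard item at $Y$.

Between rounds, each of the three non-guard items at $A$ and $Y$ is headed for some $S_u$. Regard it as a token on the node $u$. The tokens start on $a$, $o$ and $p_0$. A round moves the token held at $Y$ along an unused arc, and then brings one of the other two tokens to $Y$.

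The token on $o$ cannot move, so the other two alternate. The token from $p_0$ makes its last step only after the token from $a$ has followed a trail of $K$ arcs.

Conversely, such a trail lets us complete these $2K+1$ rounds. The resulting state is wise, the vertex $A$ is free, and every vertex reaches $A$ in the wise follower network. It is safe by Lemma 1. ∎

## 7 The dichotomy

**Theorem 5.** *Fix a connected simple graph $H$, and restrict $G$ to the subdivisions of $H$. Consider (A) the recognition of false alarms, (B) DSP with $b=1$, and (C) DSP for wise states.*

1. *If $H$ is a tree or a cycle, all three problems are solvable in polynomial time.*
2. *Otherwise all three are NP-complete. For (A) and (B) this holds with $b=1$ and simple routes. For (C) it holds with one buffer of size 1 and all others of size 2, for non-reversing routes that need not be simple.*

*Proof.* Suppose that $H$ is a tree or a cycle. Theorems 1 and 2 solve (A). They also decide the safety of any state that has a weak deadlock set. Together with Lemma 1, this solves (C).

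For (B), an item whose wise follower is free can be taken all the way to its destination. By monotonicity, doing so does not change the answer. Repeat this while possible. If any items remain, the occupied vertices form a weak deadlock set, and Theorem 1 or 2 applies.

Now suppose that $H$ is neither a tree nor a cycle. Then it has a cycle $Z$ and an edge $e\notin E(Z)$ with an end on $Z$. By subdividing $e$ and an edge of $Z$, we obtain a graph containing as a subgraph any prescribed tadpole whose cycle has at least $|V(Z)|$ vertices.

The cycles in Theorems 3 and 4 can be made this long, by repeating a clause or by scaling $B$ and the numbers $a_j$. Leave the vertices outside the tadpole empty. Give them size 1 for (A) and (B), and size 2 for (C). No route visits them, so Theorem 3 gives the hardness of (A) and (B), and Theorem 4 gives that of (C). ∎

## 8 Concluding Remarks

Weak deadlock sets are always fatal when no unit buffer lies on a cycle, and on a ring the directions of the items tell false alarms from fatal sets. On a layout with both a cycle and a junction, no polynomial test can do so unless P = NP.

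The reductions leave three questions open.

1. What is the classification of layouts for wise states with *simple* routes? Theorem 4 uses many turns around the cycle, and Proposition 1 uses an unbounded number of junctions. We do not know the answer even for the tadpole.
2. Does the dichotomy for (A), with simple routes, persist for inclusion-wise minimal weak deadlock sets? The set in Theorem 3 is not minimal.
3. Theorem 3 places destinations along the cycle and the tail. Which layouts are hard for $b=1$ when items may leave only at leaves?
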